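# Null Limits of High-Dimensional Wald Scans for Structural Change without Moment Conditions or Fixed Trimming

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li (2026) proved that a Wald scan for structural change in multivariate regression converges to a Gaussian process when the response dimension is proportional to the sample size. That theorem assumes independent error components with all moments finite, and a fixed trimming fraction. For regressions with an intercept, we prove a finite-sample Gaussian approximation under exchangeability of the errors alone. Its kernel depends on the errors through one number, the dispersion of their leverage scores. Estimating this number gives a test that is valid without moment conditions. With independent components and trimming fraction at most $1/4$, the original limit holds if and only if the entries lie in the domain of attraction of the normal law. Without an intercept, the limit reduces to the central limit theorem for Hotelling's statistic. We also let the trimming fraction tend to zero and find the exact exponent of the shortest permissible segment as a function of the tail index. With eight moments, segments of polylogarithmic length may be scanned.

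## 1. Introduction

Tests for breaks in regression coefficients are classical in fixed dimension; see Bai and Perron (1998) and, for several responses, Qu and Perron (2007). When hundreds of responses are regressed on a few predictors, estimating their covariance matrix changes the null distribution. Such data are often heavy-tailed, so it matters which assumptions on the errors a high-dimensional calibration really needs.

Consider the model
$$\mathbf Y_j=\beta_j^T\mathbf X_j+\mathbf e_j,\qquad j=1,\dots,n,$$
with responses $\mathbf Y_j\in\mathbb R^p$ and nonrandom predictors $\mathbf X_j\in\mathbb R^M$. The null hypothesis is
$$H_0:\quad \beta_1=\dots=\beta_n,$$
and the alternatives of interest are changes in $\beta_j^T\theta$ for a given $\theta\ne0$.

Li (2026) scans a standardized Wald statistic $D(t)$ over pairs of adjacent segments, each holding at least a fraction $\varepsilon$ of the sample. Theorem 3.1 of that paper shows that $D$ converges weakly to a Gaussian process $G$ determined by the design. It assumes that $M$ and $\varepsilon$ are fixed, that $p/n\to\gamma\in(0,1)$, and that $\mathbf e_j=\Sigma_p^{1/2}\mathbf z_j$, where the entries of the $\mathbf z_j$ are i.i.d. with all moments finite. The paper remarks that eight moments suffice for the single-change scan and four for a finite grid. It leaves the case $\varepsilon\to0$ open.

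Related scans use ridge regularization (Li and Xu, 2026) or spatial signs for elliptical data (Song, Wen and Feng, 2026). For the one-sample Hotelling statistic, Pan and Zhou (2011) proved asymptotic normality under four moments. Li, Pan and Zhou (2026) is the closest work on minimal assumptions. For symmetric i.i.d. entries, they show that the $F$ approximation to that statistic, concentration of the leverage scores, and attraction to the normal law are equivalent. Without symmetry, they identify $5/2$ as the critical tail index. Their results concern one statistic and independent entries. The effect of unequal leverage on $F$ tests goes back to Box and Watson (1962); see also Calhoun (2011) and Anatolyev and Yaskov (2017). Gaussian limits for quadratic permutation statistics appear in Chen and Zhang (2015), Fang and Röllin (2015) and Féray (2018). Köhne and Mies (2025) study the sensitivity of scalar multiscale scans to the tails of the noise.

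We make three contributions. First, we approximate the whole scan for arbitrary exchangeable errors, with an explicit error bound, and derive a corrected test (Theorems 3.1 and 3.2). Here $p/n$ may approach $0$ or $1$, $M$ may grow, and $\varepsilon$ may shrink. Second, we give necessary and sufficient conditions for the limit $G$ (Theorems 3.3 and 3.4). These contain the theorem of Li (2026). Third, we find how fast $\varepsilon$ may tend to zero before the original calibration fails (Theorem 3.5).

Section 2 defines the statistics, Section 3 states the results, and Section 4 discusses their scope. The proofs are in the Appendix.

## 2. Methodology

Let $\mathbf Y$, $\mathbf X$ and $\mathbf E$ have columns $\mathbf Y_j$, $\mathbf X_j$ and $\mathbf e_j$. We assume $n\ge4$ and $1\le p\le n-M-1$. A triple $t=(t_1,t_2,t_3)$ defines the segments $I_i=\{j:\lfloor nt_i\rfloor<j\le\lfloor nt_{i+1}\rfloor\}$, $i=1,2$. Define $\mathbf h_t\in\mathbb R^n$ by
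$$h_{tj}=(-1)^{i-1}\mathbf X_j^T\Big(\sum_{l\in I_i}\mathbf X_l\mathbf X_l^T\Big)^{-1}\theta\quad(j\in I_i),\qquad h_{tj}=0\quad(j\notin I_1\cup I_2),$$
and put $u_t=\mathbf h_t/\|\mathbf h_t\|$. Then $\mathbf Xu_t=0$.

A scanning set $\mathcal T$ is any nonempty set of triples for which these inverses exist. Identifying triples with the same segments, we have $|\mathcal T|\le n^3$. The main example is
$$\mathcal T_{\rm mc}(\varepsilon)=\{t\in[0,1]^3:t_2-t_1\ge\varepsilon,\ t_3-t_2\ge\varepsilon\}.$$

Let $P_X=\mathbf X^T(\mathbf X\mathbf X^T)^{-1}\mathbf X$ and $\mathbf S=n^{-1}\mathbf Y(I-P_X)\mathbf Y^T$. The statistics of Li (2026) are
$$V(t)=u_t^T\mathbf Y^T\mathbf S^{-1}\mathbf Yu_t,\qquad D(t)=\frac{\sqrt{V(t)}-\sqrt p}{\sqrt{(1-p/n)/2}}.$$
We set $V(t)=0$ if $\mathbf S$ is singular. We also use
$$\gamma_n=\frac p{n-1},\qquad r=p(1-\gamma_n)\asymp\min(p,n-p),\qquad L(t)=\frac{V(t)-p}{\sqrt{2r}}.$$
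The statistic $D(t)$ is an increasing function of $L(t)$, the same for all $t$. Rationalizing its numerator gives
$$|D(t)-L(t)|\le C\{1+L(t)^2\}/\sqrt r.\tag{2.1}$$

**Motivation.** Let $\widehat P$ be the orthogonal projection onto the row space of $\mathbf Y(I-P_X)$. For invertible $\mathbf S$ we have $V(t)=n\,u_t^T\widehat Pu_t$. The off-diagonal and diagonal entries of $\widehat P$ produce fluctuations with two different kernels,
$$\mathcal K_n(t,t')=\langle u_t,u_{t'}\rangle^2,\qquad \mathcal W_n(t,t')=\frac1{2n}\sum_{j=1}^n(nu_{tj}^2-1)(nu_{t'j}^2-1).$$
For $\kappa\in[0,1]$, let $G_{n,\kappa}$ be the centered Gaussian process with kernel
$$(1-\kappa)\mathcal K_n+\kappa\mathcal W_n,$$
and put $s_\kappa(t)=\{1+\kappa\mathcal W_n(t,t)\}^{1/2}$. The calibration of Li (2026) corresponds to $\kappa=0$.

**Proposed methodology.** Compute
$$\widehat\kappa=\min\Big\{1,\ \frac1r\sum_{j=1}^n\Big(\widehat P_{jj}-\frac pn\Big)^2\Big\},\qquad \widehat{\mathcal V}=\max_{t\in\mathcal T}\frac{L(t)}{s_{\widehat\kappa}(t)}.$$
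Let $c_\kappa(1-\alpha)$ be the $(1-\alpha)$-quantile of $\max_{t\in\mathcal T}G_{n,\kappa}(t)/s_\kappa(t)$, which can be simulated from the design. The corrected test rejects when $\widehat{\mathcal V}>c_{\widehat\kappa}(1-\alpha)$.

## 3. Asymptotic Theory

All results are under $H_0$. Each uses only some of the following conditions.

**A1** *Exchangeable errors.* The vectors $\mathbf e_1,\dots,\mathbf e_n$ are exchangeable. Their law may depend on $n$.

**A2** *Intercept.* The row space of $\mathbf X$ contains $\mathbf 1=(1,\dots,1)^T$.

**A3** *Regular design with fixed trimming.* The quantities $M$, $\theta$ and $\varepsilon\in(0,1/2)$ are fixed, and $\|\mathbf X\|_{\max}$ is bounded. For some $c>0$ and all large $n$, every segment $I$ in $\mathcal T_{\rm mc}(\varepsilon)$ satisfies $\lambda_{\min}(n^{-1}\sum_{j\in I}\mathbf X_j\mathbf X_j^T)\ge c$. Finally, $\mathcal K_n\to\mathcal K$ pointwise.

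**A4** *Independent components.* We have $p/n\to\gamma\in(0,1)$ and $\mathbf E=\Sigma_p^{1/2}\mathbf Z$. Here $\Sigma_p$ is positive definite, and the entries of $\mathbf Z$ are independent copies of a fixed nondegenerate variable $z$.

Condition A3 follows from Conditions C3 and C4 of Li (2026). Under A3, $G$ denotes the continuous centered Gaussian process with kernel $\mathcal K$, and $\rightsquigarrow$ denotes weak convergence in $\ell^\infty(\mathcal T_{\rm mc}(\varepsilon))$. None of the four conditions involves a moment.

### 3.1. Null Distribution under Exchangeable Errors

Let $J=\mathbf 1\mathbf 1^T/n$, and let $P$ be the projection onto the row space of $\mathbf E(I-J)$. Put
$$A=P-\gamma_n(I-J),\qquad \kappa_n=\frac1r\sum_jA_{jj}^2=\frac1r\sum_j\Big(P_{jj}-\frac pn\Big)^2,\qquad \ell_n=\|A\|_{\max}.$$
Both $\kappa_n$ and $\ell_n$ are measurable with respect to the $\sigma$-field $\mathcal F$ generated by the unordered errors. When $\operatorname{rank}P=p$, we have $\|A\|_F^2=r$ and $\|A\|\le1$. Hence $0\le\kappa_n\le1$ and $\sqrt r/n\le\ell_n\le1$.

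The design enters the error bound through
$$m_n=n\max_j(P_X)_{jj}\ge M,\qquad b_n=\max\Big\{m_n,\ n\max_{t\in\mathcal T}\|u_t\|_\infty^2\Big\}.$$
Define
$$\eta_n=\frac{b_n\ell_n}{\sqrt r}+\frac{m_n^2}r,\qquad \delta_n=\sqrt{\eta_n}\,\log^{5/2}n,$$
and write $\Phi_\kappa(y)=\mathbb P\{G_{n,\kappa}(t)/s_\kappa(t)\le y_t\text{ for all }t\in\mathcal T\}$.

**Theorem 3.1.** *Assume A1 and A2. There is an absolute constant $C$ such that, on the event $\{\operatorname{rank}P=p\}$, for all $y\in\mathbb R^{\mathcal T}$ and $h\in(0,1]$,*
$$\Phi_{\kappa_n}(y-h)-\frac{C\delta_n}{h^2}\le\mathbb P\Big(\frac{L(t)}{s_{\kappa_n}(t)}\le y_t\text{ for all }t\in\mathcal T\,\Big|\,\mathcal F\Big)\le\Phi_{\kappa_n}(y+h)+\frac{C\delta_n}{h^2}.$$

**Remark 3.1.** If the variances of $G_{n,\kappa_n}(t)/s_{\kappa_n}(t)$ are bounded below, Lemma B.4 removes the shift $h$. Optimizing over $h$ then gives an error of order $(\eta_n\log^7n)^{1/6}$, uniformly in $y$.

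**Theorem 3.2.** *Assume A1 and A2, and suppose that*
$$\mathbb P(\operatorname{rank}P=p)\to1,\qquad \frac{b_n\log^9n}{\sqrt r}\to0,\qquad \liminf_n\max_{t\in\mathcal T}\mathcal W_n(t,t)>0.$$
*Then $\mathbb P\{\widehat{\mathcal V}>c_{\widehat\kappa}(1-\alpha)\}\to\alpha$ for every $\alpha\in(0,1/2)$.*

**Remark 3.2.** The rank condition is necessary for $\mathbf S$ to be invertible with probability tending to one. The other two conditions do not involve the errors. The last one holds whenever some scanned pair of segments covers at most half of the sample.

### 3.2. Weak Convergence under Fixed Trimming

**Theorem 3.3.** *Assume A1–A3, $\min(p,n-p)/\log^{10}n\to\infty$ and $\mathbb P(\operatorname{rank}P=p)\to1$.*

*(a) If $\kappa_n\to0$ in probability, then $D\rightsquigarrow G$. The converse holds when $\varepsilon\le1/4$.*

*(b) If $\kappa_n\to\kappa$ in distribution and $\mathcal W_n\to\mathcal W$ pointwise, then*
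$$D\rightsquigarrow\sqrt{1-\kappa}\,G+\sqrt\kappa\,G',$$
*where $G'$ is centered Gaussian with kernel $\mathcal W$, and $\kappa$, $G$ and $G'$ are independent.*

We now specialize to independent components. Let $\mu(x)=\mathbb E[z^2;|z|\le x]$. The variable $z$ is in the domain of attraction of the normal law (DAN) if and only if $x^2\mathbb P(|z|>x)/\mu(x)\to0$. Equivalently, $\mu$ is slowly varying (Feller, 1971, Section XVII.5). Every nondegenerate law with finite variance qualifies.

Let $\widetilde P$ be the projection onto the row space of $\mathbf Z$, and put
$$\lambda_n=n^{-1}\mathbf 1^T\widetilde P\mathbf 1,\qquad \chi_n=n(\lambda_n-\gamma_n)/\sqrt{2r}.$$
The one-sample Hotelling statistic of $\mathbf Z$ equals $n\lambda_n/(1-\lambda_n)$. Its usual central limit theorem is therefore equivalent to
$$\chi_n\xrightarrow{D}N(0,1).\tag{3.1}$$

**Theorem 3.4.** *Assume A3 and A4.*

*(a) Suppose that A2 holds. If $z$ is in DAN, then $D\rightsquigarrow G$. The converse holds when $\varepsilon\le1/4$.*

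*(b) Suppose that $\mathbb Ez=0$ and $\mathbb Ez^2=1$, with or without A2. If (3.1) holds, then $D\rightsquigarrow G$. The converse holds when $\liminf_n\sup_t|\mathbf 1^Tu_t|/\sqrt n>0$.*

**Remark 3.3.** For centered $z$, Pan and Zhou (2011) prove (3.1) when $\mathbb Ez^4<\infty$. Thus part (b) contains Theorem 3.1 of Li (2026). Li, Pan and Zhou (2026, Theorem 2.4 and Example 2.5) prove (3.1) when $x^{5/2}\mathbb P(|z|>x)\to0$, and show that it fails for centered Pareto laws with index in $(2,5/2]$. Combined with their results, part (b) shows that $5/2$ is the critical tail index for validity over all designs. The design $M=1$, $\mathbf X_j=1+j/n$ satisfies the condition in the converse.

### 3.3. Shrinking Trimming

Define the continuous function
$$\nu(q)=\begin{cases}2-q/2,&2<q\le3,\\ 1/2,&3\le q\le4,\\ 4/q-1/2,&4\le q\le8,\\ 0,&q\ge8.\end{cases}$$

**Theorem 3.5.** *Assume A2 and A4, and let $1/n\le\varepsilon_n\le1/4$. Suppose that $M$ is fixed and $\|\mathbf X\|_{\max}$ is bounded. Suppose also that every segment $I$ in $\mathcal T_{\rm mc}(\varepsilon_n)$ satisfies $\lambda_{\min}(|I|^{-1}\sum_{j\in I}\mathbf X_j\mathbf X_j^T)\ge c>0$.*

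*(a) Let $\mathbb E|z|^q<\infty$ for some $q>2$, and let $n\varepsilon_n\ge n^{\nu(q)}\log^{10}n$. Then, for any scanning sets $\mathcal T\subset\mathcal T_{\rm mc}(\varepsilon_n)$,*
$$\sup_{x\in\mathbb R}\Big|\mathbb P\Big(\max_{t\in\mathcal T}D(t)\le x\Big)-\mathbb P\Big(\max_{t\in\mathcal T}G_{n,0}(t)\le x\Big)\Big|\to0.$$

*(b) Let $\mathbb P(|z|>x)\asymp x^{-q}$ as $x\to\infty$, with $2<q<8$. Let $\mathbf X=\mathbf 1^T$, and let $n\varepsilon_n\le n^a$ for some $a<\nu(q)$. Then*
$$\max_{t\in\mathcal T_{\rm mc}(\varepsilon_n)}D(t)\big/\sqrt{\log n}\to\infty\quad\text{in probability}.$$
*Consequently, the test calibrated by $G_{n,0}$ has size tending to one.*

**Remark 3.4.** Since $\nu$ is continuous, $\nu(q)$ is the exact critical exponent for tails of index $q$. For the $t(6)$ errors simulated by Li (2026), the critical segment length is $n^{1/6+o(1)}$.

## 4. Discussion

With an intercept, the limiting null law depends on the errors only through $\kappa_n$. The original calibration is the case of negligible $\kappa_n$, and the corrected test estimates it from the residuals.

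We have not tried to optimize the exponent $1/6$ in Remark 3.1 or the powers of $\log n$. Sharpness in Theorem 3.5 is proved for the change-in-mean design. We do not treat power under heavy tails, or temporal dependence, which in general destroys exchangeability.

## Appendix A. Mathematical Notation

1. The symbol $\|\cdot\|$ is the Euclidean or spectral norm, and $B_i$ is the $i$th column of $B$. The unbolded $e_i$ are the coordinate vectors. For a random vector or matrix $X$, $\|X\|_{L_k}=(\mathbb E\|X\|^k)^{1/k}$.

2. The notation $x\lesssim y$ means $x\le Cy$, where $C$ depends only on the constants in the hypotheses in force.

3. We use two facts without comment. The maximum of at most $e^k$ variables has $L_k$ norm at most $e$ times the largest individual norm. Also, $\mathbb P(|X|>e\|X\|_{L_k})\le e^{-k}$.

4. The permutation $\pi$ of $\{1,\dots,n\}$ is uniformly distributed, and $\sigma,\tau$ are transpositions. We write $\Delta_\tau f(\pi)=f(\pi\tau)-f(\pi)$ and
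$$\mathcal Gf=\frac1n\sum_\tau\Delta_\tau f,\qquad \Gamma(f,f')=\frac1{2n}\sum_\tau\Delta_\tau f\,\Delta_\tau f',\qquad \Gamma_+(f)=\frac1n\sum_\tau(-\Delta_\tau f)_+^2.$$
Put $\Gamma(f)=\Gamma(f,f)$. Since $(\pi,\pi\tau)$ is an exchangeable pair, $-\mathbb E[f'\mathcal Gf]=\mathbb E\Gamma(f,f')$ and $\mathbb E\Gamma(f)=\mathbb E\Gamma_+(\pm f)$.

5. Under A4, invariance lets us take $\Sigma_p=I$. We write $\mathbf z_j$ for the columns of $\mathbf Z$ and $\Omega=(\mathbf Z\mathbf Z^T)^{-1}$. The matrices $\Omega_j$ and $\Omega_{ij}$ are the same inverse with the indicated columns deleted. Finally, $\varrho=(I-\widetilde P)\mathbf 1$ and $\psi(x)=x/(1+x)$.

## Appendix B. Technical Lemmas

**Lemma B.1** (Mackey et al., 2014, Corollary 10.3). *Let $(M_{ij})_{i,j\le n}$ be symmetric $d\times d$ matrices with $\sum_{i,j}M_{ij}=0$ and $\|M_{ij}\|\le R$. Put $v=n^{-1}\|\sum_{i,j}M_{ij}^2\|$. Then, for $x\ge0$,*
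$$\mathbb P\Big\{\lambda_{\max}\Big(\sum_iM_{i\pi(i)}\Big)\ge x\Big\}\le d\exp\Big(\frac{-x^2}{12v+4\sqrt2Rx}\Big).$$

Integration gives, for $k\ge\max\{2,\log(2d)\}$,
$$\Big\|\sum_iM_{i\pi(i)}\Big\|_{L_k}\lesssim\sqrt{kv}+kR.\tag{B.1}$$
If instead $0\preceq M_{ij}\preceq RI$, subtracting the average of the array gives $v\le R\|\mathbb E\sum_iM_{i\pi(i)}\|$. Hence
$$\Big\|\sum_iM_{i\pi(i)}\Big\|_{L_k}\lesssim\Big\|\mathbb E\sum_iM_{i\pi(i)}\Big\|+kR.\tag{B.2}$$

**Lemma B.2.** *Let $F$ be a function of $\pi$ with median $m$, and let $F^*=\max_\tau|\Delta_\tau F|$. For $k\ge2$,*
$$\|F-m\|_{L_k}\lesssim k\big(\|\Gamma_+(F)^{1/2}\|_{L_k}+\|F^*\|_{L_k}\big).$$

*Proof.* The spectral gap for random transpositions (Diaconis and Shahshahani, 1981) states that $\operatorname{Var}f\le\mathbb E\Gamma(f)$. If $f\ge0$ vanishes with probability at least $1/2$, it follows that $\mathbb Ef^2\le2\operatorname{Var}f\le2\mathbb E\Gamma_+(\pm f)$.

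Take $f=(F-m)_+^{k/2}$ with the plus sign, or $f=(m-F)_+^{k/2}$ with the minus sign. In both cases only transpositions that decrease $F$ contribute. Let $x=(\mathbb Ef^2)^{1/k}$. The mean value theorem and Hölder's inequality give
$$x^k\le\tfrac12k^2\,(x+\|F^*\|_{L_k})^{k-2}\,\|\Gamma_+(F)^{1/2}\|_{L_k}^2.$$
Either $x\le k\|F^*\|_{L_k}$, or $(x+\|F^*\|_{L_k})^{k-2}\le ex^{k-2}$. Each case gives the claim. ∎

**Lemma B.3.** *Let $y\in\mathbb R^N$, $h>0$ and $k\ge\max(1,2\log N)$. Let $\varpi_t(x)$ be probability weights proportional to $e^{k(x_t-y_t)/h}$. There is a smooth function $\varphi$ with $1\{x\le y\}\le\varphi(x)\le1\{x\le y+h\}$ and*
$$\sum_{s,t}|\partial_{st}\varphi|\lesssim\frac k{h^2},\qquad |\nabla^4\varphi(x)[v',v,v,v]|\lesssim\frac{k^3}{h^4}\sum_t\varpi_t(x)(v_t^4+v_t'^4).$$
*If the covariance matrices of centered Gaussian vectors $g,g'$ differ entrywise by at most $\Delta$, then $|\mathbb E\varphi(g)-\mathbb E\varphi(g')|\lesssim k\Delta/h^2$.*

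*Proof.* We use the smooth maximum, as in Chernozhukov, Chetverikov and Kato (2017). Let $F(x)=k^{-1}\log\sum_te^{k(x_t-y_t)/h}$. Compose $F$ with a smooth nonincreasing function equal to $1$ on $(-\infty,1/2]$ and to $0$ on $[1,\infty)$.

The $j$th derivative of $F$ is $k^{j-1}h^{-j}$ times a joint cumulant under $\varpi(x)$. The chain rule and Hölder's inequality give the derivative bounds. The last claim follows by differentiating $\mathbb E\varphi(\sqrt\vartheta g+\sqrt{1-\vartheta}g')$, with $g,g'$ independent, and integrating by parts. ∎

**Lemma B.4** (Nazarov's inequality; Chernozhukov, Chetverikov and Kato, 2017, Lemma A.1). *If $g\in\mathbb R^N$ is centered Gaussian with all variances at least $s^2>0$, then for all $y\in\mathbb R^N$ and $h>0$,*
$$\mathbb P(g\le y+h)-\mathbb P(g\le y)\le Ch\sqrt{\log(2N)}/s.$$

**Lemma B.5.** *If two matrices differ by a matrix of rank $d$, the projections $P',P''$ onto their row spaces satisfy $\|P'-P''\|_F^2\le2d$.*

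*Proof.* The row combinations that annihilate the difference form a common subspace, of codimension at most $d$ in each row space. So $P'-P''$ is a difference of two projections of rank at most $d$. ∎

**Lemma B.6.** *Assume A4 with $M$ fixed. With probability tending to one, the rows of $\mathbf Z$ are linearly independent modulo the span of $\mathbf 1$ and the rows of $\mathbf X$.*

*Suppose also that $\mathbb Ez=0$ and $\mathbb Ez^2=1$. For a suitable $C$, the event $\mathcal E_n$ that all of $\|\Omega\|$, $\|\Omega_j\|$ and $\|\Omega_{ij}\|$ are at most $C/n$ has probability tending to one. On this event, for $i\ne j$,*
$$\widetilde P_{jj}=\psi(\mathbf z_j^T\Omega_j\mathbf z_j),\qquad |\widetilde P_{ij}|\le|\mathbf z_i^T\Omega_{ij}\mathbf z_j|,\qquad |\operatorname{tr}\Omega_j-\operatorname{tr}\Omega|\le C/n,\qquad |\varrho_j|\le|1-\mathbf z_j^T\mathbf b_j|.$$
*Here $\mathbf b_j=\Omega_j\sum_{l\ne j}\mathbf z_l$ does not depend on $\mathbf z_j$, and $\|\mathbf b_j\|^2\le C$ on $\mathcal E_n$.*

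*Proof.* A $d$-dimensional subspace is a graph over some $d$ coordinates. A row of $\mathbf Z$ therefore lies in it with probability at most $a^{n-d}$, where $a=\sup_x\mathbb P(z=x)<1$. Exposing the rows in turn proves the first claim.

Tikhomirov (2015) proves that $\lambda_{\min}(\mathbf Z\mathbf Z^T/n)\to(1-\sqrt\gamma)^2$ for i.i.d. entries of mean zero and variance one. Divide the columns into $K$ nearly equal blocks, where $1-2/K>\gamma$. Apply this theorem to the finitely many matrices obtained by deleting two blocks. Monotonicity then gives $\mathbb P(\mathcal E_n)\to1$.

The displayed relations follow from the Sherman–Morrison formula, which gives in particular $\varrho_j=(1-\widetilde P_{jj})(1-\mathbf z_j^T\mathbf b_j)$. Finally, $\|\mathbf b_j\|^2\le n\|\Omega_j\|$. ∎

## Appendix C. Proof of Theorem 3.1

We first prove a Gaussian approximation for a large family of permuted quadratic forms. Subsection C.4 reduces the Wald scan to such a family.

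### C.1. Permuted quadratic forms

Fix $1\le b\le n$ and $0<\eta\le1$. Let $B$ be a symmetric matrix with zero diagonal and zero row sums, such that
$$\|B\|_F\lesssim1,\qquad \|B\|^2+b\max_i\|B_i\|^2+b\|B\|_{\max}\lesssim\eta.\tag{C.1}$$
Call a vector $\xi$ *admissible* if $\mathbf 1^T\xi=0$, $\|\xi\|^2\le n$ and $\|\xi\|_\infty^2\le b$. Call an $n\times n$ array $a$ admissible if its row and column sums vanish, $\sum a_{ij}^2\lesssim n$ and $|a_{ij}|\lesssim\sqrt\eta$. Put
$$\mathsf L_a=\sum_ia_{i\pi(i)},\qquad \mathsf Q_\xi=\sum_{i,j}B_{ij}\xi_{\pi(i)}\xi_{\pi(j)}.$$

**Lemma C.1.** *For admissible arguments, $\mathcal G\mathsf L_a=-\mathsf L_a$ and $\mathcal G\mathsf Q_\xi=-2(1-1/n)\mathsf Q_\xi$. In particular, $\mathsf L_a$ and $\mathsf Q_\xi$ are centered and uncorrelated. Moreover,*
$$\mathbb E\mathsf L_a\mathsf L_{a'}=\frac1{n-1}\sum_{i,j}a_{ij}a'_{ij},\qquad \mathbb E\mathsf Q_\xi\mathsf Q_\zeta=2\|B\|_F^2\big\{(\xi^T\zeta/n)^2+O(b/n)\big\}.$$

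*Proof.* The linear formulas follow by direct summation. Write $x_i=\xi_{\pi(i)}$, and for $\tau=(i\,j)$ put $v_\tau=(x_i-x_j)(e_i-e_j)$. The transposition replaces $x$ by $x-v_\tau$, so
$$\Delta_\tau\mathsf Q_\xi=-2v_\tau^TBx+v_\tau^TBv_\tau.\tag{C.2}$$
Since $x$ and $Bx$ both sum to zero, the two terms sum over $\tau$ to $-2n\mathsf Q_\xi$ and $2\mathsf Q_\xi$. Eigenfunctions of the self-adjoint operator $\mathcal G$ with distinct eigenvalues are orthogonal.

Let $S=\|B\|_F^2$. The sums of $B_{ij}B_{il}$ and of $B_{ij}B_{ll'}$ over distinct indices equal $-S$ and $2S$. With $c=\xi^T\zeta$ and $T=\sum_j\xi_j^2\zeta_j^2\le nb$, grouping terms by index pattern gives
$$\mathbb E\mathsf Q_\xi\mathsf Q_\zeta=S\Big\{2\,\frac{c^2-T}{(n)_2}-4\,\frac{2T-c^2}{(n)_3}+2\,\frac{\|\xi\|^2\|\zeta\|^2+2c^2-6T}{(n)_4}\Big\},$$
where $(n)_j$ is the falling factorial. ∎

**Proposition C.2.** *Let $f_t=\mathsf L_{a_t}+\mathsf Q_{\xi_t}-\mathsf Q_{\zeta_t}$, $t=1,\dots,N$, with admissible arguments. Let $g$ be centered Gaussian with the covariance of $f$, and let $k\ge20\log(nN)$. For $h\in(0,1]$ and $\varphi$ as in Lemma B.3,*
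$$|\mathbb E\varphi(f)-\mathbb E\varphi(g)|\lesssim k^{5/2}\sqrt\eta/h^2.$$
*If $k^3\eta\le1$, then also $\|\mathsf Q_\xi\|_{L_k}\lesssim k$ for every admissible $\xi$.*

The first claim is trivial if $k^3\eta>1$. In the next two subsections we therefore assume $k^3\eta\le1$, and we put $\omega=\sqrt{k\eta}$.

### C.2. Concentration of the conditional covariance

We control $\Gamma$ through the operator norm of a discrete Hessian. This is the idea behind the second-order Poincaré inequalities of Chatterjee (2009).

**Step 1: weighted norms of $B$.** Let $\xi$ be admissible, $x_i=\xi_{\pi(i)}$ and $\Lambda=\operatorname{diag}\{(1+x_i^2)^{1/2}\}$. We claim that
$$\Big\|\sqrt b\max_i|(Bx)_i|\Big\|_{L_k}+\Big\|\sqrt b\max_i\|\Lambda B_i\|\Big\|_{L_k}+\|\Lambda B\Lambda\|_{L_k}\lesssim\omega.\tag{C.3}$$
By (B.1) and (C.1), the first term is $\lesssim\sqrt{k\eta}+k\eta\lesssim\omega$. By (B.2),
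$$b\Big\|\sum_j\Lambda_{jj}^2B_{ij}^2\Big\|_{L_k}\lesssim\eta+k\eta^2\lesssim\eta,\qquad \Big\|\sum_j\Lambda_{jj}^2B_jB_j^T\Big\|_{L_k}\lesssim\|B\|^2+kb\max_j\|B_j\|^2\lesssim k\eta.\tag{C.4}$$
The first sum equals $\|\Lambda B_i\|^2$, which settles the second term of (C.3). The second sum has norm $\|\Lambda B\|^2$.

For the third term we decouple, as in Tropp (2008). Let $\Pi_I$ be the coordinate projection onto $I$. Since $B$ has zero diagonal, it equals a constant at most $4$ times the average of $\Pi_IB\Pi_{I^c}$ over sets $I$ of size $\lfloor n/2\rfloor$.

Fix $I$ and condition on the restriction of $\pi$ to $I^c$. The vectors $y_i=\Lambda\Pi_{I^c}B_i$ are then fixed, and
$$\|\Lambda\Pi_IB\Pi_{I^c}\Lambda\|^2=\Big\|\sum_{i\in I}\Lambda_{ii}^2y_iy_i^T\Big\|.$$
For $i\in I$, the conditional mean of $\Lambda_{ii}^2$ is at most $2n/|I|\le5$. By (B.2), the conditional $L_k$ norm of the right side is
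$$\lesssim\|\Lambda B\|^2+kb\max_i\|\Lambda B_i\|^2.$$
By (C.4), the unconditional norm is $\lesssim k\eta$. This proves (C.3).

**Step 2: the Hessian.** Let $\phi$ be a linear combination, with bounded coefficients, of at most six admissible functions $\mathsf L_a$ and $\mathsf Q_\xi$. Let $\Theta$ be the maximum of $|\Delta_\tau\phi(\pi)|$ and $|\Delta_\tau\phi(\pi\sigma)|$ over all $\sigma,\tau$. By (C.2),
$$|\Delta_\tau\mathsf Q_\xi|\le8\sqrt b\max_i|(Bx)_i|+8b\|B\|_{\max}.$$
Also $|\Delta_\tau\mathsf L_a|\lesssim\sqrt\eta$, and each $\pi\sigma$ is uniform. Hence
$$\|\Theta\|_{L_k}\lesssim\omega.\tag{C.5}$$

Define $\mathsf H_{\sigma\tau}=(2n)^{-1}\{\Delta_\tau\phi(\pi\sigma)-\Delta_\tau\phi(\pi)\}$. For disjoint $\sigma$ and $\tau$, a linear term contributes zero, and $\mathsf Q_\xi$ contributes $n^{-1}v_\sigma^TBv_\tau$. Let $U$ be the matrix with columns $v_\tau$. Then $\mathsf H$ is a bounded combination of matrices $n^{-1}U^TBU$, one for each quadratic term, plus a remainder supported on overlapping pairs.

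The remainder has at most $2n$ nonzero entries in each row and column, each of size $\lesssim(\Theta+\eta)/n$. Its operator norm, and $\sqrt n$ times the norm of any row, are thus $\lesssim\Theta+\eta$. For the main part,
$$\frac1nUU^T\preceq\frac4n\sum_{i<j}(x_i^2+x_j^2)(e_ie_i^T+e_je_j^T)\preceq4\Lambda^2.$$
It follows that
$$\|n^{-1}U^TBU\|\le4\|\Lambda B\Lambda\|,\qquad \sqrt n\,\|n^{-1}U^TBv_\sigma\|\le8\sqrt b\max_i\|\Lambda B_i\|.$$
Writing $\mathsf H_{\sigma\cdot}$ for a row, (C.3) and (C.5) give
$$\|\mathsf H\|_{L_k}+\Big\|\sqrt n\max_\sigma\|\mathsf H_{\sigma\cdot}\|\Big\|_{L_k}\lesssim\omega.\tag{C.6}$$

**Step 3: concentration.** The function $F=\Gamma(\phi)^{1/2}$ is the Euclidean norm of the vector $(2n)^{-1/2}(\Delta_\tau\phi)_\tau$. Replacing $\pi$ by $\pi\sigma$ adds $\sqrt{2n}\,\mathsf H_{\sigma\cdot}$ to this vector. So $|\Delta_\sigma F|\le\sqrt{2n}\|\mathsf H_{\sigma\cdot}\|$.

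Let $\mathbf n$ be a unit vector in the direction of that vector at $\pi$. Convexity of the norm gives $(-\Delta_\sigma F)_+\le\sqrt{2n}\,|(\mathsf H\mathbf n)_\sigma|$, and hence $\Gamma_+(F)\le2\|\mathsf H\|^2$.

By Lemma B.2 and (C.6), $F$ is within $Ck\omega\lesssim1$ of its median in $L_k$. The median is bounded, since $\mathbb EF^2\lesssim1$ by Lemma C.1. Therefore
$$\|\Gamma(\phi)\|_{L_{k/2}}\lesssim1,\qquad \|\Gamma(\phi)-\mathbb E\Gamma(\phi)\|_{L_{k/2}}\lesssim k\omega.\tag{C.7}$$

Now apply Lemma B.2 to $\mathsf Q_\xi$ itself, using $\Gamma_+\le2\Gamma$, (C.5), (C.7) and $\mathbb E\mathsf Q_\xi^2\lesssim1$. This gives $\|\mathsf Q_\xi\|_{L_k}\lesssim k$, the second claim of Proposition C.2.

### C.3. Gaussian interpolation

We may assume $k^2\omega\le ch^2$ for a small constant $c$. Put
$$\tilde f_t=\mathsf L_{a_t}+\frac n{2(n-1)}(\mathsf Q_{\xi_t}-\mathsf Q_{\zeta_t}).$$
Then $-\mathcal G\tilde f_t=f_t$, so $\mathbb E[f_tF]=\mathbb E\Gamma(\tilde f_t,F)$ for every $F$. In particular, $\Sigma_{ts}=\operatorname{Cov}(f_t,f_s)$ equals $\mathbb E\Gamma(\tilde f_t,f_s)$. Applying (C.7) to $\tilde f_t\pm f_s$ gives
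$$\mathbb E\max_{s,t}|\Gamma(\tilde f_t,f_s)-\Sigma_{ts}|\lesssim k\omega.\tag{C.8}$$

Take $g$ independent of $\pi$, and let $X=\sqrt\vartheta f+\sqrt{1-\vartheta}g$ for $0<\vartheta<1$. Then
$$\frac d{d\vartheta}\mathbb E\varphi(X)=\frac1{4n\sqrt\vartheta}\sum_\tau\mathbb E\big\langle\Delta_\tau\tilde f,\ \nabla\varphi(X+\sqrt\vartheta\Delta_\tau f)-\nabla\varphi(X)\big\rangle-\frac12\sum_{s,t}\Sigma_{ts}\mathbb E\partial_{ts}\varphi(X).$$
Evaluate the difference of gradients by the trapezoid rule. The substitution $\pi\mapsto\pi\tau$ exchanges the two endpoints and reverses both increments, so the two endpoint terms have equal expectations. Fang and Koike (2022) use a symmetry of this kind. The derivative therefore equals
$$\frac12\sum_{s,t}\mathbb E\big[\{\Gamma(\tilde f_t,f_s)-\Sigma_{ts}\}\partial_{ts}\varphi(X)\big]+\mathbb E\mathcal R,$$
where
$$|\mathcal R|\lesssim\frac1n\sum_\tau\sup_x\big|\nabla^4\varphi(x)[\Delta_\tau\tilde f,\Delta_\tau f,\Delta_\tau f,\Delta_\tau f]\big|$$
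and $x$ ranges over the segment between the endpoints. By (C.8) and Lemma B.3, the first term is $O(k^2\omega/h^2)$.

Let $\Theta_*=\max_{t,\tau}(|\Delta_\tau f_t|+|\Delta_\tau\tilde f_t|)$, so that $\|\Theta_*\|_{L_k}\lesssim\omega$ by (C.5). On $\{\Theta_*\le h/k\}$ we have $\varpi_t(x)\le e^2\varpi_t(X)$ along every segment. On this event,
$$|\mathcal R|\lesssim k^3h^{-4}\,\Theta_*^2\max_t\{\Gamma(f_t)+\Gamma(\tilde f_t)\}.$$
The complement has probability at most $e^{-k}$, and on it $|\mathcal R|\lesssim k^3h^{-4}n\Theta_*^4$. Thus (C.7) and the Cauchy–Schwarz inequality give $\mathbb E|\mathcal R|\lesssim k^3\omega^2/h^4\lesssim k^2\omega/h^2$. Integration over $\vartheta$ proves Proposition C.2. ∎

### C.4. Reduction of the Wald statistic

We may assume $\delta_n\le ch^2$ for a small absolute constant $c$. Take $k=80\log n$, $b=b_n$ and $\eta=\eta_n$, so that $k^3\eta\le1$.

Given $\mathcal F$, the errors are a fixed list of vectors, and the $i$th is placed at time $\pi(i)$. Every bilinear form in $A$ then has the law of $\sum_{i,j}A_{ij}\xi_{\pi(i)}\zeta_{\pi(j)}$, with $A$ fixed. All statements below are conditional on $\mathcal F$, on the event $\{\operatorname{rank}P=p\}$.

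**Decomposition.** We have $A\mathbf 1=0$, $\operatorname{tr}A=0$ and
$$A^2=(1-2\gamma_n)A+\gamma_n(1-\gamma_n)(I-J).$$
In particular, $\|A_i\|^2\le\ell_n+r/n$. Put $\bar A=A/\sqrt{2r}$, and define
$$d_i=\frac n{n-2}\bar A_{ii},\qquad B_{ij}=\bar A_{ij}+\frac{\bar A_{ii}+\bar A_{jj}}{n-2}\quad(i\ne j),\qquad B_{ii}=0.$$
This is the usual splitting into linear and degenerate parts (Barbour and Eagleson, 1986). Direct calculation gives $B\mathbf 1=0$, $\sum_id_i=0$ and
$$\zeta^T\bar A\xi=\zeta^TB\xi+\sum_id_i\zeta_i\xi_i\qquad(\zeta,\xi\perp\mathbf 1),\tag{C.9}$$
$$2\|B\|_F^2=1-\frac{n\kappa_n}{n-2},\qquad 2\|d\|^2=\frac{n^2\kappa_n}{(n-2)^2}.$$
Furthermore,
$$\|B\|^2\lesssim\frac1r,\qquad \|B\|_{\max}+\|d\|_\infty\lesssim\frac{\ell_n}{\sqrt r},\qquad \|B_i\|^2\lesssim\frac{\ell_n}r+\frac1n\lesssim\frac{\ell_n}{\sqrt r}.$$
Hence (C.1) holds.

The vectors $\xi_t=\sqrt n\,u_t$ are admissible. Let $f_t$ be the form $\xi_t^T\bar A\xi_t$, viewed as a function of $\pi$. By (C.9), $f_t=\mathsf Q_{\xi_t}+\mathsf L_{a_t}$ with $a_{t,ij}=d_i(\xi_{tj}^2-1)$. The array $a_t/s_{\kappa_n}(t)$ is admissible, and so is the vector $\xi_t/s_{\kappa_n}(t)^{1/2}$. Proposition C.2 therefore applies to the family $f_t/s_{\kappa_n}(t)$. By Lemma C.1,
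$$\operatorname{Cov}(f_t,f_{t'})=(1-\kappa_n)\mathcal K_n(t,t')+\kappa_n\mathcal W_n(t,t')+O(b_n/n),\tag{C.10}$$
and $b_n/n\le\eta_n$.

**The remaining regressors.** Let the columns of $Q$ be an orthonormal basis of the part of the row space of $\mathbf X$ orthogonal to $\mathbf 1$. The vectors $\zeta_l=\sqrt nQ_l$ are admissible, and $\sum_l\zeta_{lj}^2\le m_n$ for each $j$. For admissible $\zeta$ and $\xi$, polarization, Proposition C.2 and (B.1) give
$$\|\zeta^T\bar A\xi\|_{L_k}\lesssim k+\Big(\frac kn\sum_j\zeta_j^2\xi_j^2\Big)^{1/2}.\tag{C.11}$$
Thus $\|\sum_l(\zeta_l^T\bar A\xi)^2\|_{L_{k/2}}\lesssim k^2m_n$. With probability at least $1-1/n$, it follows that
$$\max_t\|Q^TAu_t\|^2\lesssim\frac{rk^2m_n}{n^2},\qquad \|Q^TAQ\|_F^2\lesssim\frac{rk^2m_n^2}{n^2}.$$

Since $n(1-\gamma_n)\ge r$ and $km_n/\sqrt r$ is small, on this event
$$Q^T(I-P)Q=(1-\gamma_n)I-Q^TAQ\succeq\tfrac12(1-\gamma_n)I.$$
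The rows of $\mathbf E$ and $\mathbf X$ then span a space of dimension $p+M$, so $\mathbf S$ is invertible. Writing the projection onto that space in two ways gives
$$\widehat P+P_X=J+P+(I-P)Q\{Q^T(I-P)Q\}^{-1}Q^T(I-P).$$
Because $u_t$ is orthogonal to $\mathbf 1$ and to the columns of $Q$,
$$V(t)/n=\gamma_n+u_t^TAu_t+u_t^TAQ\{Q^T(I-P)Q\}^{-1}Q^TAu_t.$$
Since $|n\gamma_n-p|\le1$, we conclude that, with probability at least $1-1/n$,
$$\mathbf S\text{ is invertible and}\quad\max_t|L(t)-f_t|\lesssim k^2m_n/\sqrt r\lesssim\delta_n.\tag{C.12}$$

**Conclusion.** By (C.12), replacing $L(t)$ by $f_t$ moves each threshold by at most $h/2$. The exceptional event has probability at most $1/n\le\delta_n$. Now use Lemma B.3 with smoothing width $h/2$. Proposition C.2 replaces $f_t/s_{\kappa_n}(t)$ by a Gaussian vector with the same covariance. By (C.10) and the last part of Lemma B.3, that vector may be replaced by $G_{n,\kappa_n}/s_{\kappa_n}$. Each replacement costs $O(\delta_n/h^2)$. This proves both inequalities of Theorem 3.1. ∎

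## Appendix D. Proof of Theorem 3.2

Let $\Psi_\kappa$ be the distribution function of $\max_tG_{n,\kappa}(t)/s_\kappa(t)$. Each coordinate has variance between $\mathcal W_n(t,t)/\{1+\mathcal W_n(t,t)\}$ and $1$. Hence the quantiles of $\Psi_\kappa$ at levels near $1-\alpha$ lie in an interval $\mathcal I_n=[2c,C\sqrt{\log n}]$ with $c>0$, uniformly in $\kappa$.

With probability at least $1-1/n$, no coordinate with standard deviation below $c/\sqrt{8\log n}$ exceeds $c$. Applying Lemma B.4 to the other coordinates gives
$$\Psi_\kappa(x+h)-\Psi_\kappa(x)\lesssim h\log n+1/n,\qquad x\ge c.\tag{D.1}$$

Put $\rho_n=b_n/\sqrt r$, so that $\eta_n\le\rho_n+\rho_n^2$. On the rank event, Lemma B.5 gives
$$|\sqrt{\widehat\kappa}-\sqrt{\kappa_n}|\le\sqrt{2M/r}\le\sqrt{2b_n/r}.$$
The functions $s_\kappa(t)$, $1/s_\kappa(t)$ and $\{\kappa\mathcal W_n(t,t)\}^{1/2}/s_\kappa(t)$ are $\sqrt{b_n}$-Lipschitz in $\sqrt\kappa$, and the last two are bounded by one. Therefore $s_{\widehat\kappa}(t)/s_{\kappa_n}(t)=1+O(\rho_n)$. For the same reason, the covariances of $G_{n,\kappa}/s_\kappa$ at $\kappa=\widehat\kappa$ and $\kappa=\kappa_n$ differ by $O(\rho_n)$.

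Since $\rho_n\log^9n\to0$, we can choose $h$ with $h\log n\to0$ and $h^{-2}\sqrt{\rho_n}\log^{5/2}n\to0$. Then also $\rho_n\sqrt{\log n}=o(h)$. Theorem 3.1, Lemma B.3 and (D.1) now give
$$\mathbb P(\widehat{\mathcal V}\le x\mid\mathcal F)=\Psi_{\kappa_n}(x)+o(1),\qquad \Psi_{\widehat\kappa}(x)=\Psi_{\kappa_n}(x)+o(1).$$
The errors are bounded by a deterministic sequence, uniformly over $x\in\mathcal I_n$ and over the rank event.

For fixed small $\upsilon>0$ and large $n$, the critical value therefore lies between the $\mathcal F$-measurable numbers $c_{\kappa_n}(1-\alpha\mp\upsilon)$. By (D.1), $\Psi_{\kappa_n}$ equals $1-\alpha\mp\upsilon+o(1)$ at these points. The rejection probability is thus within $\upsilon+o(1)$ of $\alpha$. ∎

## Appendix E. Proof of Theorem 3.3

Under A3,
$$\sqrt n\,u_{tj}=c_i(t)^T\mathbf X_j\qquad(j\in I_i,\ i=1,2),\tag{E.1}$$
where the vectors $c_i(t)$ are bounded. The inverse perturbation identity gives $\|c_i(t)-c_i(t')\|\lesssim\|t-t'\|+1/n$. Hence $b_n\lesssim1$ and, as in Li (2026),
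$$\|u_t-u_{t'}\|^2\lesssim\|t-t'\|+1/n.\tag{E.2}$$
Also $\delta_n\lesssim r^{-1/4}\log^{5/2}n\to0$. By (C.12), $\sup_t|L(t)-f_t|\to0$ in probability.

**Tightness.** Given $\mathcal F$, let $g$ be centered Gaussian with the covariance of $f$. By (C.10) and (E.2),
$$\mathbb E(g_t-g_{t'})^2\lesssim\|t-t'\|+1/n,$$
with a nonrandom constant. The process depends on $t$ only through the grid point $\lfloor nt\rfloor/n$. For distinct grid points, the term $1/n$ can be absorbed. Dudley's entropy bound then gives, uniformly over the rank event,
$$\lim_{\rho\downarrow0}\limsup_n\mathbb E\max_{\|t-t'\|\le\rho}(g_t-g_{t'})=0.$$
Apply Proposition C.2 to the at most $n^6$ differences $f_t-f_{t'}$ with $\|t-t'\|\le\rho$. This shows that $f$, and hence $L$, is asymptotically equicontinuous.

**Finite-dimensional limits.** The factors $s_\kappa(t)$ are bounded. By Theorem 3.1, the finite-dimensional laws of $L$ therefore have the same limits as those of the mixture $G_{n,\kappa_n}$. Together with (2.1), this proves (b) and the sufficiency in (a).

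**Necessity.** Suppose that $D\rightsquigarrow G$ and $\varepsilon\le1/4$. Take $t=(0,\frac14,\frac12)$ and $t'=(\frac12,\frac34,1)$. The vectors $u_t$ and $u_{t'}$ have disjoint supports, so $\mathcal K_n(t,t')=0$ and $\mathcal W_n(t,t')=-1/2$.

Every subsequence has a further subsequence on which $\kappa_n\to\kappa$ in distribution and both $\mathcal W_n(t,t)$ and $\mathcal W_n(t',t')$ converge. Along it, the limit of $(D(t),D(t'))$ has covariance $-\mathbb E\kappa/2$. This must equal $\mathcal K(t,t')=0$, so $\kappa=0$ almost surely. ∎

## Appendix F. Proof of Theorem 3.4

### F.1. Designs with an intercept

By Theorem 3.3 and Lemma B.6, part (a) follows from the next lemma. Li, Pan and Zhou (2026) prove its analogue for symmetric $z$ and the uncentered projection. The proof below has the same outline: truncation and a ridge for sufficiency, and a dominant entry for necessity. Centering makes symmetry unnecessary.

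**Lemma F.1.** *Under A4, $\kappa_n\to0$ in probability if and only if $z$ is in DAN.*

*Proof of sufficiency.* Shifting $z$ does not change $P$, so assume $\mathbb Ez=0$. Choose $a_n\to\infty$ with $n\mu(a_n)/a_n^2\to1$. Then $n\mathbb P(|z|>a_n)\to0$, and slow variation gives $\mathbb E[z^4;|z|\le a_n]=o(a_n^2\mu(a_n))$.

Truncate the entries at $a_n$ and standardize them. The resulting matrix $\mathbf Z'$ has entries with fourth moment $o(n)$. Up to a scalar factor, it differs from $\mathbf Z(I-J)$ by a matrix of rank $o_p(n)$. Let $P'$ be the projection onto its row space. By Lemma B.5, it suffices to show that $n^{-1}\sum_j|P'_{jj}-\gamma|\to0$ in probability.

Fix $\rho>0$. Let $R=(\mathbf Z'\mathbf Z'^T+n\rho I)^{-1}$, and let $R_{(j)}$ be its version without column $j$. Then
$$|\operatorname{tr}R_{(j)}-\operatorname{tr}R|\le\frac1{n\rho},\qquad \mathbb E|\mathbf z_j'^TR_{(j)}\mathbf z_j'-\operatorname{tr}R_{(j)}|^2\lesssim\frac{\mathbb Ez_{11}'^4}{n\rho^2}\to0.$$
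Put $p_j=\mathbf z_j'^TR\mathbf z_j'=\psi(\mathbf z_j'^TR_{(j)}\mathbf z_j')$. It follows that $n^{-1}\sum_j|p_j-\psi(\operatorname{tr}R)|=o_p(1)$.

Since $\sum_jp_j=p-n\rho\operatorname{tr}R$, we obtain $\psi(\operatorname{tr}R)+\rho\operatorname{tr}R=\gamma+o_p(1)$. In particular, $\operatorname{tr}R\le\gamma/(1-\gamma)+o_p(1)$. Finally, $P'_{jj}\ge p_j$ and $\sum_jP'_{jj}\le p$, so
$$n^{-1}\sum_j|P'_{jj}-\gamma|\le2\rho\gamma/(1-\gamma)+o_p(1).$$
Now let $\rho\downarrow0$.

*Proof of necessity.* Let $y$ be the $i$th row of $\mathbf Z$. Let $P^{(i)}$ be $P$ computed without that row, and now put $R=I-J-P^{(i)}$. Then $R$ is a projection independent of $y$, $R\mathbf 1=0$, and, with $0/0=0$,
$$P_{11}=P^{(i)}_{11}+\frac{(Ry)_1^2}{y^TRy}.\tag{F.1}$$
By exchangeability of the columns, the last term has mean at most $1/n$.

Suppose that $\kappa_n\to0$ in probability. Exchangeability gives $P_{11}\to\gamma$ in probability. Hence $P_{11}^{(i)}\to\gamma$ and $R_{11}\to1-\gamma$ in probability.

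If $z$ is not in DAN, there is a sequence $x\to\infty$ along which $\mu(x)\lesssim x^2\mathbb P(|z|>x)$. Take $n=\lfloor1/\mathbb P(|z|>x)\rfloor$. The event
$$\mathcal B_i=\Big\{|y_1|>x,\ \max_{j\ge2}|y_j|\le x\Big\}$$
has probability asymptotic to $1/(en)$. Given $\mathcal B_i$ and $R$, the variables $y_2,\dots,y_n$ are i.i.d. with second moment $O(x^2/n)$. Because $\sum_{j\ge2}R_{1j}=-R_{11}$, the conditional second moment of $\sum_{j\ge2}R_{1j}y_j$ is also $O(x^2/n)$. By Markov's inequality, $\|y\|^2\le Cy_1^2$ with conditional probability at least $3/4$.

By (F.1), there is therefore $c>0$ such that $\mathcal B=\{P_{11}\ge\gamma+c\}$ satisfies $\mathbb P(\mathcal B\mid\mathcal B_i)\ge1/2$ for large $n$ in the sequence. The binomial variable $N=\sum_i1_{\mathcal B_i}$ has bounded second moment, while $\mathbb E[N1_{\mathcal B}]$ is bounded below. By the Cauchy–Schwarz inequality, $\mathbb P(\mathcal B)$ is bounded below. This contradicts $P_{11}\to\gamma$. ∎

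### F.2. General designs

Write $\iota=\mathbf 1/\sqrt n$ and $\mathbf w=n^{-1/2}(I-J)\varrho$. Then $n^{-1/2}\varrho=(1-\lambda_n)\iota+\mathbf w$ and $\|\mathbf w\|^2=\lambda_n(1-\lambda_n)$. On the rank event of Lemma B.6,
$$P+J=\widetilde P+\varrho\varrho^T/\|\varrho\|^2,\tag{F.2}$$
and therefore
$$\widetilde P-\gamma_nI=A+(\lambda_n-\gamma_n)J-\iota\mathbf w^T-\mathbf w\iota^T-\frac{\mathbf w\mathbf w^T}{1-\lambda_n}.\tag{F.3}$$

**Truncating $\mathbf w$.** Define $\mathbf w'$ like $\mathbf w$, with $\varrho_j$ replaced by $\varrho_j1\{|\varrho_j|\le n^{1/4}\}$. Then $\|\mathbf w'\|\le1$ and $\|\mathbf w'\|_\infty\le2n^{-1/4}$.

The family $\{(\mathbf z_1^Tv)^2:\|v\|^2\le C,\ p\ge1\}$ is uniformly integrable. Indeed, $z$ splits into a bounded centered part, which contributes a bounded fourth moment, and a centered part of arbitrarily small variance. By Lemma B.6, $\mathbb E[\varrho_j^2;\,|\varrho_j|>n^{1/4},\,\mathcal E_n]\to0$. Hence $\|\mathbf w-\mathbf w'\|=o_p(1)$.

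**A maximal inequality.** For $v\perp\mathbf 1$ and $|c_j|\le1$,
$$\mathbb E\max_l\Big|\sum_{j\le l}c_jv_{\pi(j)}\Big|^2\lesssim\|v\|^2.\tag{F.4}$$
To see this, take $j\le\lceil n/2\rceil$. The conditional mean of $v_{\pi(j)}$ given the past is $-(n-j+1)^{-1}\sum_{i<j}v_{\pi(i)}$, which has $L_2$ norm at most $2\|v\|/n$. Subtract these means and apply Doob's inequality. The second half of the sum is handled in reverse order.

Now let $Q=\mathbf X^T(\mathbf X\mathbf X^T)^{-1/2}$, and let $\mathcal U$ consist of the $u_t$ and the columns of $Q$. For $u\in\mathcal U$, put $a_u=\iota^Tu$ and $\xi_u=\sqrt n(I-J)u$. Given $\mathcal F$, the objects $A$, $\mathbf w$ and $\mathbf w'$ are permuted together. By (E.1) and (F.4), $\max_{u\in\mathcal U}|v^T\xi_u|=O_p(\|v\|)$ for $v=\mathbf w$ and for $v=\mathbf w-\mathbf w'$. So (F.3) gives, uniformly over $u,u'\in\mathcal U$,
$$\frac n{\sqrt{2r}}u^T(\widetilde P-\gamma_nI)u'=\xi_u^T\bar A\xi_{u'}+\chi_na_ua_{u'}-\sqrt{\frac n{2r}}\big(a_u\mathbf w'^T\xi_{u'}+a_{u'}\mathbf w'^T\xi_u\big)+o_p(1).\tag{F.5}$$
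As in Subsection C.4,
$$V(t)/n=u_t^T\widetilde Pu_t+u_t^T\widetilde PQ(I-Q^T\widetilde PQ)^{-1}Q^T\widetilde Pu_t.\tag{F.6}$$

**Sufficiency.** Suppose first only that $\chi_n=O_p(1)$. By (C.11), the right side of (F.5) is $O_p(\log n)$ uniformly. The second term of (F.6) thus contributes $O_p(n^{-1/2}\log^2n)$ to $L(t)$. Writing $a_t$ and $\xi_t$ for $a_{u_t}$ and $\xi_{u_t}$, we get, uniformly in $t$,
$$L(t)=f_t+a_t^2\chi_n+o_p(1),\qquad f_t=\xi_t^T\bar A\xi_t-\sqrt{2n/r}\,a_t\mathbf w'^T\xi_t.\tag{F.7}$$

Given $\mathcal F$, the $f_t$ and their differences satisfy Proposition C.2 with $b\lesssim1$ and $\eta=n^{-1/2}$. By Lemma C.1 and (E.2), the increments have variance $\lesssim\|t-t'\|+1/n$. The tightness argument of Appendix E therefore applies to $f$. The term $a_t^2\chi_n$ is asymptotically equicontinuous by (E.2).

We have $\kappa_n=o_p(1)$ by Lemma F.1, and $n\|\mathbf w'\|^2/r\to1$ in probability. With $c_{tt'}=\langle u_t,u_{t'}\rangle-a_ta_{t'}$, Lemma C.1 gives
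$$\operatorname{Cov}(f_t,f_{t'}\mid\mathcal F)=c_{tt'}^2+2a_ta_{t'}c_{tt'}+o_p(1)=\mathcal K_n(t,t')-a_t^2a_{t'}^2+o_p(1).$$
Fix finitely many $t$, and pass to a subsequence on which the $a_t$ converge. The conditional law of $(f_t)$ converges in probability to a nonrandom Gaussian law. Since $\chi_n$ is $\mathcal F$-measurable, the two terms in (F.7) are asymptotically independent. Under (3.1), their sum is asymptotically Gaussian with kernel $\mathcal K$. By (2.1), $D\rightsquigarrow G$.

**Necessity.** Choose $t_n$ with $a_{t_n}^2\ge c>0$. Put $U=(u_{t_n},Q)$ and $\vartheta=(\lambda_n-\gamma_n)/(1-\gamma_n)$, so that $-C\le\vartheta\le1$. By (F.5), Lemma C.1 and Chebyshev's inequality,
$$U^T(I-\widetilde P)U=(1-\gamma_n)(I-\vartheta\,U^TJU)+O_p(n^{-1/2}).$$
By (F.6), $1-V(t_n)/n$ is the Schur complement of the $Q$-block of this matrix. In the leading term that block is uniformly invertible, because $\|Q^T\iota\|^2\le1-c$. Hence
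$$L(t_n)=\frac{a_{t_n}^2\chi_n}{1-\vartheta\|Q^T\iota\|^2}+O_p(1).$$

If $D\rightsquigarrow G$, then $D(t_n)$, and hence $L(t_n)$, is asymptotically standard normal. The last display then shows that $\chi_n=O_p(1)$, so (F.7) applies. Along any subsequence with $a_{t_n}\to a$ and $\chi_n\to\chi$ in distribution, the sum of $a^2\chi$ and an independent $N(0,1-a^4)$ variable is standard normal. Dividing characteristic functions gives $\chi\sim N(0,1)$. ∎

## Appendix G. Proof of Theorem 3.5

By A2, we may standardize $z$ to have mean zero and variance one.

### G.1. Upper bounds for the leverage scores

**Lemma G.1.** *Assume A4 and $\mathbb E|z|^q<\infty$. If $2<q\le4$, then $\kappa_n=O_p(n^{1-q/2})$. If $4\le q\le8$, then $\ell_n=O_p(n^{4/q-1}\log^2n)$.*

*Proof.* Let $2<q\le4$, and condition on $\Omega_j$ with $\|\Omega_j\|\le C/n$. The off-diagonal part of $\mathbf z_j^T\Omega_j\mathbf z_j-\operatorname{tr}\Omega_j$ has second moment $O(1/n)$. By the von Bahr–Esseen inequality, the diagonal part has absolute moment of order $q/2$ at most $Cn^{1-q/2}$. Since $\min(1,x^2)\le|x|^{q/2}$, Lemma B.6 gives
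$$\sum_j(\widetilde P_{jj}-p/n)^2\le\sum_j\{\widetilde P_{jj}-\psi(\operatorname{tr}\Omega)\}^2=O_p(n^{2-q/2}).$$
The first claim follows because $\|P-\widetilde P\|_F^2\le2$.

Now let $4\le q\le8$, $T=n^{2/q}$ and $k=10\log n$. Then $\sqrt n\le T^2\le n$. With probability tending to one, no entry of $\mathbf Z$ exceeds $T$ in absolute value. Let $\mathbf x_j$ be $\mathbf z_j$ with its entries truncated at $T$ and centered, and let $s^2\le1$ be their variance. The centering constant is $O(n^{-3/2})$. Hence, with probability tending to one, replacing $\mathbf z_j$ by $\mathbf x_j$ changes each form in Lemma B.6 by $O(1/n)$.

Let $\mathbf x,\mathbf x'$ be independent copies of $\mathbf x_1$. Bernstein's inequality gives
$$\|\mathbf x^Tv\|_{L_k}\lesssim\sqrt k\|v\|+kT\|v\|_\infty,\qquad \|\mathbf x^T\mathbf x\|_{L_k}\lesssim kn.$$
For a fixed matrix $W$ with $\|W\|\lesssim1/n$, the variables $\|W\mathbf x'\|$ and $\|W\mathbf x'\|_\infty$ thus have $L_k$ norms $\lesssim\sqrt{k/n}$ and $\lesssim kT/n$. Conditioning on $\mathbf x'$ gives
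$$\|\mathbf x^TW\mathbf x'\|_{L_k}\lesssim k/\sqrt n+k^2T^2/n\lesssim k^2T^2/n.$$
The same bound holds for $\mathbf x^TW\mathbf x-s^2\operatorname{tr}W$. For its diagonal part, use Bernstein's inequality. For the off-diagonal part $W_0$, use the decoupling inequality $\|\mathbf x^TW_0\mathbf x\|_{L_k}\le4\|\mathbf x^TW_0\mathbf x'\|_{L_k}$ (Vershynin, 2018, Theorem 6.1.1).

Apply these bounds conditionally on $\Omega_{ij}$, $\Omega_j$ and $\mathbf b_j$, and take a union bound. By Lemma B.6, the off-diagonal entries of $\widetilde P$ are uniformly $O_p(k^2T^2/n)$. Its diagonal entries are within this order of $\psi(s^2\operatorname{tr}\Omega)$, and hence of their average $p/n$. Also $\max_j\varrho_j^2=O_p(k^2T^2)$.

Finally, (3.1) holds by Pan and Zhou (2011), so $\|\varrho\|^2/n=1-\lambda_n\to1-\gamma$ in probability. The second claim now follows from (F.2). ∎

### G.2. Proof of part (a)

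Normalize $\|\theta\|=1$. The design assumptions give $|h_{tj}|\lesssim1/|I_i|$ on $I_i$ and $\|\mathbf h_t\|^2\gtrsim1/|I_1|+1/|I_2|$. They also give $m_n\lesssim1$, so $b_n\lesssim1/\varepsilon_n$.

Use Lemma G.1, together with $\ell_n\le1$ when $q<4$. The definition of $\nu(q)$ yields
$$\eta_n=O_p(\log^{-8}n),\qquad \kappa_nb_n=O_p(\log^{-10}n).$$
Thus $\delta_n=O_p(\log^{-3/2}n)$ and $\max_ts_{\kappa_n}(t)\to1$ in probability. The kernels of $G_{n,\kappa_n}$ and $G_{n,0}$ differ uniformly by $O_p(\log^{-10}n)$.

Take $h=\log^{-3/5}n$, and apply Theorem 3.1 with $y_t=x/s_{\kappa_n}(t)$. Lemma B.3 replaces $G_{n,\kappa_n}$ by $G_{n,0}$. Since $G_{n,0}$ has unit variances, Lemma B.4 removes the shifts. All errors tend to zero uniformly in $x$, which proves the claim for $\max_tL(t)$.

In particular, $\max_tL(t)=O_p(\sqrt{\log n})$. By (2.1) and monotonicity, $\max_tD(t)=\max_tL(t)+O_p(n^{-1/2}\log n)$. One more use of Lemma B.4 finishes the proof. ∎

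### G.3. Proof of part (b)

We will exhibit large values of $L$ on pairs of segments of length $w=\lceil n^a\rceil$. These pairs belong to the scanning set, and we are free to increase $a$ while keeping $a<\nu(q)$. If $q<3$, we therefore assume $a>1/2$. Put $\Delta=\nu(q)-a$, and fix $0<\upsilon<\min(\Delta/5,\ q/2-1)$. Let
$$T=n^{1/2}\quad(q<4),\qquad T=n^{2/q-\upsilon}\quad(q\ge4).$$

**Step 1: columns of high leverage.** We claim that, for some $c>0$ and with probability tending to one,
$$\#\{j:A_{jj}\ge cT^2/n\}\ge c\,n^2T^{-q}.\tag{G.1}$$
All moments of order below $q$ are finite, so Lemma G.1 gives
$$\kappa_n=O_p\big(n^{\max(1-q/2,\,-1)+\upsilon}\big).\tag{G.2}$$
Hence $\sqrt{\kappa_n}=o_p(T^2/n)$. Since $\mathbb E(A_{11}^2\mid\mathcal F)\le\kappa_n$, also $A_{11}=o_p(T^2/n)$. In the notation of (F.1), it follows that $P_{11}^{(i)}=p/n+o_p(T^2/n)$. This variable is independent of the row $y$.

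Condition on $|y_1|>T$. Then $\sum_{j\ge2}R_{1j}y_j=O_p(1)$, and $\sum_{j\ge2}y_j^2\le2n$ with probability tending to one. So, with conditional probability tending to one, the last term of (F.1) is at least a constant multiple of $y_1^2/(y_1^2+2n)\ge T^2/(3n)$. For small $c$, this gives
$$\mathbb P\big(A_{11}<cT^2/n\ \big|\ |y_1|>T\big)\to0.$$

The expected number of columns that have an entry exceeding $T$ in absolute value but have $A_{jj}<cT^2/n$ is therefore $o(n^2T^{-q})$. Since $nT^{-q}\to0$, the total number of columns with such an entry is binomial with mean of order $n^2T^{-q}\to\infty$. This proves (G.1).

**Step 2: the case $2<q<3$.** By (G.1), $\kappa_n\gtrsim n^{1-q/2}$ with probability tending to one. Let $\mathcal T$ consist of $K$ disjoint pairs of segments of length $w$, where $K$ is fixed. Then $b_n=n/(2w)$, and $\delta_n\to0$ because $a>1/2$.

With probability tending to one, $s_{\kappa_n}(t)^2\gtrsim n^\Delta$. The off-diagonal covariances of $G_{n,\kappa_n}$ equal $-\kappa_n/2$. By Theorem 3.1, the $K$ ratios $L(t)/s_{\kappa_n}(t)$ converge to independent standard normal variables. Since $K$ is arbitrary, the maximum of $L$ over the full scanning set exceeds $cn^{\Delta/2}$ with probability tending to one.

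**Step 3: the case $3\le q<8$.** Condition on $\mathcal F$ and use the notation of Subsection C.4. By (G.1), with probability tending to one there is a label $i$ with $d_i\gtrsim T^2n^{-3/2}$. Condition also on its position $\pi(i)$, and choose a pair $t$ of segments of length $w$ that covers this position.

Put $x_j=\xi_{t,\pi(j)}$ and $b=n/(2w)$. Then $x_i^2=b$, and the other coordinates are uniformly permuted. Since $M=1$, (C.9) gives
$$L(t)\ge d_ib+\sum_{j\ne i}d_jx_j^2+2x_i\sum_{j\ne i}B_{ij}x_j+\sum_{j,l\ne i}B_{jl}x_jx_l.$$
The second term has mean at least $-d_i$ and variance $\lesssim\kappa_nb$. The third has second moment $\lesssim b\|B_i\|^2\lesssim b/r\lesssim1$.

The matrix $B'$ of the fourth term satisfies $\|B'\|_F\le1$, $\|B'\mathbf 1\|\le1$ and $\mathbf 1^TB'\mathbf 1=0$. Expand its second moment by index patterns, as in Lemma C.1. The three coefficient sums are bounded. By the Cauchy–Schwarz inequality, each mixed moment is at most $\mathbb Ex_j^2x_l^2\le3$ in absolute value, where $i,j,l$ are distinct. So the fourth term is $O_p(1)$. Altogether,
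$$L(t)\ge d_i(b-1)-O_p(1+\sqrt{\kappa_nb}).$$
Here $d_i(b-1)\gtrsim n^{\Delta-2\upsilon}$, while (G.2) gives $\sqrt{\kappa_nb}=O_p(n^{(\Delta+\upsilon)/2})$. The first quantity dominates because $5\upsilon<\Delta$.

In both cases, $\max_tL(t)\ge n^{c'}$ with probability tending to one, for some $c'\in(0,1/2)$. By (2.1) and monotonicity, $\max_tD(t)\ge n^{c'}/2$ on this event for large $n$. Every fixed quantile of $\max_tG_{n,0}(t)$ is $O(\sqrt{\log n})$, so the size of the test tends to one. ∎
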